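# A Short Convergence Proof for the Regularized CQ Method

Claude

*Autonomous unpublished manuscript*

We give a short proof that the regularized CQ method converges in norm to the minimum-norm solution of a consistent split feasibility problem. The assumptions on the stepsizes $\gamma_n$ and the regularization parameters $\alpha_n>0$ are $0<\gamma_n<2/(\|A\|^2+2\alpha_n)$, $\sum_n\alpha_n\gamma_n=\infty$, and $\alpha_n/(2-\gamma_n\|A\|^2)\to0$. This contains the main theorem of Yao, Jigang, and Liou (2012) under the condition $\limsup_n\gamma_n\|A\|^2<2$, which their proof uses but their statement omits. An example on the real line shows that their statement is false as printed. The same example shows that our ratio condition cannot be weakened to any positive upper bound.

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP), which goes back to Censor and Elfving [1], asks for a point of

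$$\Gamma=\{x\in C: Ax\in Q\}. \tag{1.1}$$

We assume throughout that the SFP is consistent, that is, $\Gamma\neq\emptyset$. Being closed and convex, $\Gamma$ then has a unique element $p$ of least norm. We write

$$r(x)=Ax-P_QAx \tag{1.2}$$

for the residual at $x$, where $P_Q$ is the metric projection onto $Q$.

Byrne's CQ algorithm [2] is the projected gradient method for the convex function $\frac12\|r(x)\|^2$, whose gradient is $A^*r(x)$. In infinite dimensions it may converge only weakly. To obtain norm convergence, Xu [3] considered the Tikhonov problem

$$\min_{x\in C}\ \frac12\|r(x)\|^2+\frac{\alpha}{2}\|x\|^2 \tag{1.3}$$

and took one projected gradient step for each value $\alpha=\alpha_n$:

$$x_{n+1}=P_C\big((1-\alpha_n\gamma_n)x_n-\gamma_nA^*r(x_n)\big),\quad n\ge0. \tag{1.4}$$

He proved that $x_n\to p$ under three conditions:

(i) $\alpha_n\to0$ and $0<\gamma_n\le\alpha_n/(\|A\|^2+\alpha_n)$,

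(ii) $\sum_n\alpha_n\gamma_n=\infty$,

(iii) $(|\gamma_{n+1}-\gamma_n|+\gamma_n|\alpha_{n+1}-\alpha_n|)/(\alpha_{n+1}\gamma_{n+1})^2\to0$.

Yao et al. [4] treated stepsizes that stay away from zero. Their main result [4, Theorem 3.1] asserts that $x_n\to p$ whenever $\alpha_n\in(0,1)$,

$$0<\gamma_n<\frac{2}{\|A\|^2+2\alpha_n}, \tag{1.5}$$

and

(C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$,

(C2) $\liminf_n\gamma_n>0$ and $\gamma_{n+1}-\gamma_n\to0$.

Between their formulas (3.14) and (3.15), they also use

(C3) $\limsup_n\gamma_n\|A\|^2<2$.

This does not follow from the stated hypotheses, and Example 3.4 below shows that **the theorem is false as printed**. The statement to be proved is therefore the one that includes (C3). We prove a stronger one, Theorem 3.1, which needs neither part of (C2). It allows $\gamma_n$ to approach $0$, or to approach $2/\|A\|^2$ sufficiently slowly.

The proof in [4] establishes boundedness and decomposes the iteration into averaged mappings. It then obtains $x_{n+1}-x_n\to0$ from a lemma of Suzuki, applies the demiclosedness principle, and ends with a lemma on recursive inequalities.

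A shorter route to theorems of this kind uses Maingé's subsequence lemma [5], or a variant such as that of Saejung and Yotkaew [6], in place of Suzuki's lemma. It still needs a boundedness step, and it must distinguish whether $\|x_n-p\|$ is eventually monotone, either in the main proof or inside the lemma. The general theory of Halpern's iteration already dispenses with conditions like $\gamma_{n+1}-\gamma_n\to0$; see [7] and [8, Theorem 5.3]. Related CQ methods with adaptive stepsizes are studied in [9, 10].

Our argument consists of one estimate for $\|x_{n+1}-p\|^2$ and one observation: nearly feasible points cannot be much shorter than $p$. It needs no preliminary bound on the iterates, no estimate of $x_{n+1}-x_n$, no averaged mappings, and none of the lemmas just mentioned.

The closest antecedent is the proof by Cominetti, Peypouquet, and Sorin [11, Theorem 2] for the continuous subgradient flow with Tikhonov regularization. There the distance to $p$ is controlled by values of the regularized objective. We adapt their idea to the discrete method with the long steps (1.5). We also keep the squared residual, divided by $\alpha_n$, inside the error term of the recursion. We recall this device from work on Halpern-type proximal and CQ algorithms, although we cannot name its first use.

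## 2. Preliminaries

Let $D$ be a nonempty closed convex subset of a real Hilbert space $H$. The projection $P_D$ is nonexpansive, and $P_Du$ is the unique point of $D$ satisfying

$$\langle u-P_Du,\ v-P_Du\rangle\le0\quad\text{for all }v\in D. \tag{2.1}$$

We also use the facts that $D$ is weakly closed, that bounded sequences in $H$ have weakly convergent subsequences, and that

$$\|(1-\beta)u+\beta v\|^2=(1-\beta)\|u\|^2+\beta\|v\|^2-\beta(1-\beta)\|u-v\|^2 \tag{2.2}$$

for $u,v\in H$ and $\beta\in\mathbb R$.

Since $Ap\in Q$, inequality (2.1) gives the familiar estimate

$$\langle A^*r(x),x-p\rangle=\|r(x)\|^2+\langle Ax-P_QAx,\ P_QAx-Ap\rangle\ge\|r(x)\|^2,\quad x\in H_1. \tag{2.3}$$

Our only lemma is a standard compactness observation.

**Lemma 2.1.** *If $z_k\in C$ and $r(z_k)\to0$, then $\liminf_k\|z_k\|\ge\|p\|$.*

*Proof.* Otherwise some subsequence satisfies $\|z_k\|\le\rho<\|p\|$ and converges weakly to a point $z$. Then $z\in C$ and $\|z\|\le\rho$. Along this subsequence, the points $Az_k-r(z_k)\in Q$ converge weakly to $Az$, so $Az\in Q$. Thus $z\in\Gamma$ and $\|z\|<\|p\|$, a contradiction. □

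## 3. Main Results

We begin with the convergence theorem and then examine its hypotheses.

**Theorem 3.1.** *Let the SFP be consistent. Suppose that $\alpha_n>0$ and $\gamma_n$ satisfy (1.5) and*

(D1) $\displaystyle\sum_{n=0}^\infty\alpha_n\gamma_n=\infty$,

(D2) $\displaystyle\lim_{n\to\infty}\frac{\alpha_n}{2-\gamma_n\|A\|^2}=0$.

*Then, for every $x_0\in H_1$, the sequence (1.4) converges in norm to the minimum-norm solution $p$.*

*Proof.* Put $\beta_n=\alpha_n\gamma_n$. Condition (1.5) says that $\gamma_n\|A\|^2<2(1-\beta_n)$, so $\beta_n\in(0,1)$. By (D1), $\prod_{n\ge N}(1-\beta_n)=0$ for every $N$.

If $A=0$, then $p=P_C0$, and (2.1) gives $p=P_C((1-\beta_n)p)$. Hence $\|x_{n+1}-p\|\le(1-\beta_n)\|x_n-p\|$ and $x_n\to p$. So let $A\ne0$, and set

$$\lambda_n=\frac{\gamma_n}{1-\beta_n},\qquad \kappa_n=\frac{2-\lambda_n\|A\|^2}{\alpha_n},\qquad y_n=x_n-\lambda_nA^*r(x_n). \tag{3.1}$$

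Then $x_{n+1}=P_C((1-\beta_n)y_n)$, $\gamma_n<\lambda_n<2/\|A\|^2$, and $\kappa_n>0$. Condition (D2) gives $\alpha_n\to0$, and hence $\beta_n\to0$. It also gives

$$\kappa_n\ge(1-\beta_n)\kappa_n=\frac{2-\gamma_n\|A\|^2}{\alpha_n}-2\gamma_n\longrightarrow\infty. \tag{3.2}$$

Expanding the square and using (2.3), we obtain

$$\|y_n-p\|^2\le\|x_n-p\|^2-\lambda_n\big(2-\lambda_n\|A\|^2\big)\|r(x_n)\|^2. \tag{3.3}$$

Since $P_C$ is nonexpansive and fixes $p$, (2.2) and (3.3) yield

$$\begin{aligned}
\|x_{n+1}-p\|^2&\le\|(1-\beta_n)(y_n-p)+\beta_n(-p)\|^2\\
&=(1-\beta_n)\|y_n-p\|^2+\beta_n\|p\|^2-\beta_n(1-\beta_n)\|y_n\|^2\\
&\le(1-\beta_n)\|x_n-p\|^2+\beta_n\big(\|p\|^2-\Phi_n\big),
\end{aligned} \tag{3.4}$$

where

$$\Phi_n=(1-\beta_n)\|y_n\|^2+\kappa_n\|r(x_n)\|^2. \tag{3.5}$$

Fix $\varepsilon>0$, and suppose that $\Phi_n\le\|p\|^2-\varepsilon$ for infinitely many $n$. Along these indices $r(x_n)\to0$ by (3.2), so $y_n-x_n\to0$ and

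$$\limsup\|x_n\|^2=\limsup\|y_n\|^2\le\|p\|^2-\varepsilon.$$

This contradicts Lemma 2.1, because $x_n\in C$ for $n\ge1$. Thus $\|p\|^2-\Phi_n<\varepsilon$ for all $n$ from some index $N$ on, and (3.4) gives

$$\|x_{n+1}-p\|^2-\varepsilon\le(1-\beta_n)\big(\|x_n-p\|^2-\varepsilon\big),\quad n\ge N. \tag{3.6}$$

Iterating and using $\prod_{n\ge N}(1-\beta_n)=0$, we get $\limsup_n\|x_n-p\|^2\le\varepsilon$. As $\varepsilon$ was arbitrary, $x_n\to p$. □

Part (a) of the next corollary contains the theorem of [4] with its missing hypothesis restored. Part (b) gives an exact criterion for convergence under the printed hypotheses alone.

**Corollary 3.2.** *Let the SFP be consistent and let $\{x_n\}$ be given by (1.4). Suppose that $\alpha_n>0$ and $\gamma_n$ satisfy (1.5), (C1), and $\liminf_n\gamma_n>0$.*

(a) *If (C3) holds, then $x_n\to p$.*

(b) *With or without (C3), $x_n\to p$ if and only if $r(x_n)\to0$.*

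*Proof.* Condition (D1) follows from $\sum_n\alpha_n=\infty$ and $\liminf_n\gamma_n>0$. Under (C3), the denominator in (D2) stays away from zero, so (D2) follows from $\alpha_n\to0$. This proves (a).

For (b), the proof of Theorem 3.1 uses (D2) only to obtain $\alpha_n\to0$ and, along a subsequence, $r(x_n)\to0$. It therefore applies when these two limits are assumed. Conversely, $r$ is continuous and $r(p)=0$. □

*Remark 3.3.* Theorem 3.1 also covers Xu's small stepsizes. If $A\neq0$, his condition (i) forces $\gamma_n\to0$. Then (D2) holds, and (1.5) holds for all large $n$. His condition (ii) is (D1), so (iii) is not needed.

We now show that (C3) cannot simply be deleted. The example drives a near-reflection with parameters whose size depends on the parity of $n$. We recall this mechanism from counterexamples for Halpern's iteration; see [12, 13] for negative results in that setting.

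**Example 3.4.** Take $H_1=H_2=C=\mathbb R$, $A=I$, and $Q=\{1\}$, so that $p=1$ and $r(x)=x-1$. Fix $k>2$ and let

$$\alpha_n=\begin{cases}(n+2)^{-1},& n\text{ even},\\ (n+2)^{-2},& n\text{ odd},\end{cases}\qquad\quad \gamma_n=\frac{2}{1+k\alpha_n}. \tag{3.7}$$

Then $\alpha_n\in(0,1)$ and (C1) holds. Condition (1.5) holds because $k>2$, and (C2) holds because $\gamma_n\to2$. So every printed hypothesis of [4, Theorem 3.1] is satisfied. Nevertheless, there is no starting point for which $x_n\to1$.

To see this, put $\beta_n=\alpha_n\gamma_n$, so that $\gamma_n=2-k\beta_n$. The iteration (1.4) reads

$$x_{n+1}-1=(1-\beta_n-\gamma_n)(x_n-1)-\beta_n=-\big(1-(k-1)\beta_n\big)(x_n-1)-\beta_n. \tag{3.8}$$

Hence $w_n=(-1)^n(x_n-1)$ satisfies

$$w_{n+1}-w_n=\beta_n\big((-1)^n-(k-1)w_n\big). \tag{3.9}$$

Suppose that $w_n\to0$. The right side of (3.9) is then at least $\beta_n/2$ for large even $n$, and at least $-2\beta_n$ for large odd $n$. The sum of $\beta_n$ diverges over even $n$ and converges over odd $n$. Therefore $w_n\to+\infty$, a contradiction.

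*Remark 3.5.* In Example 3.4, (D1) holds and $\alpha_n/(2-\gamma_n\|A\|^2)\to1/(2k)$, where $k$ may be arbitrarily large. So Theorem 3.1 fails if (D2) is replaced by $\limsup_n\alpha_n/(2-\gamma_n\|A\|^2)\le c$, however small $c>0$ is. Sharp ratio conditions of a similar kind appear in [14] for viscosity iterations with vanishing resolvent parameters.

Lemma 2.1 also handles the implicit method of [4, Theorem 3.3]. For $\gamma>0$ and $t>0$, consider the equation

$$x_t=P_C\big(x_t-\gamma(A^*r(x_t)+tx_t)\big). \tag{3.10}$$

By (2.1), this is the optimality condition for the strongly convex problem (1.3) with $\alpha=t$, so it has exactly one solution. The convergence of this curve is known [3, 15].

**Theorem 3.6.** *Let the SFP be consistent and let $\gamma>0$. Then the solution $x_t$ of (3.10) converges in norm to $p$ as $t\to0+$.*

*Proof.* By (2.1), $\langle A^*r(x_t)+tx_t,\ x_t-p\rangle\le0$. Combining this with (2.3) and the identity $2\langle x_t,x_t-p\rangle=\|x_t-p\|^2+\|x_t\|^2-\|p\|^2$ gives

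$$\|x_t-p\|^2+\|x_t\|^2+\frac2t\|r(x_t)\|^2\le\|p\|^2. \tag{3.11}$$

Hence $r(x_t)\to0$, and Lemma 2.1 yields $\liminf_{t\to0+}\|x_t\|\ge\|p\|$. Now (3.11) forces $\|x_t-p\|\to0$. □
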